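# Consistency of the Deep BSDE Method for Quadratic HJB Equations: A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep BSDE method solves a parabolic equation by training neural networks to match a terminal condition along simulated paths. Its standard guarantees bound the solution error by the training loss, and they assume a Lipschitz nonlinearity. This excludes the method's best-known benchmark, the Hamilton–Jacobi–Bellman equation with a quadratic Hamiltonian. For that equation it has not been known whether the unmodified method converges, even if its loss is minimized globally.

We prove that it converges for every admissible terminal condition if and only if the dimension is at most two. Time discretization places a Hessian penalty inside the loss. In dimensions one and two, this penalty forces convergence. In every higher dimension it can favor a singular solution, and we construct smooth terminal conditions for which all near-minimizers miss the true value by any prescribed amount. We also show that a change of sampling drift restores a two-sided error certificate in every dimension.

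## 1 Introduction

Hamilton–Jacobi–Bellman (HJB) equations describe optimal decisions in control, finance and economics. Their dimension is that of the state, which quickly puts them beyond the reach of grids. The deep BSDE method (E, Han and Jentzen 2017; Han, Jentzen and E 2018) avoids grids by passing to a backward stochastic differential equation (BSDE). It learns an initial value and a family of gradient networks by minimizing the mean squared mismatch at the terminal time. One of its first demonstrations was a 100-dimensional HJB equation with a quadratic Hamiltonian.

In such dimensions a reference solution is rarely available, so the loss is the main evidence of accuracy. For Lipschitz nonlinearities this evidence is reliable: the squared error is at most a constant times the sum of the loss and the time step $h$ (Bender and Steiner 2013; Han and Long 2020). The quadratic Hamiltonian falls outside this theory. Han, Jentzen and E (2025) single out HJB equations when listing the open questions of error analysis. Andersson, Andersson and Oosterlee (2025) report that quadratic BSDEs appear prone to small losses at wrong solutions.

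This leaves a basic question about the original benchmark: if the networks are sufficiently expressive and the loss is minimized globally, does the learned value converge to the true one as $h\to0$?

We show that the answer depends on the dimension. Our contributions are the following:

1. For $d\le2$, any sequence of networks with loss $O(h)$ converges to the true solution, with no bound assumed on the networks. This covers global minimizers. The statement is false with $O(h\log(1/h))$ in place of $O(h)$.
2. For $d\ge3$, every value above the true one can be fitted with loss $O(h)$. For suitable smooth terminal conditions, *every* nearly optimal sequence is wrong by a prescribed amount.
3. Sampling with half of the learned drift, or with a pair of drifts on either side of it, gives an explicit error certificate for unconstrained networks.

## 2 Related Works

**Guarantees for deep BSDE solvers.** Bender and Steiner (2013) proved a posteriori estimates for decoupled Lipschitz equations. Han and Long (2020) and Negyesi, Huang and Oosterlee (2024) treated weakly coupled systems. Bender and Flierl (2026) removed weak coupling for Lipschitz coefficients and networks with prescribed bounds and Lipschitz constants. Zheng et al. (2025) study HJB-type generators by comparison with a truncated system. Our results show that, for the quadratic equation, an estimate of this kind cannot hold uniformly over unconstrained networks.

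**Observed failures.** Andersson, Andersson and Oosterlee (2023) found numerically that the method can select a wrong initial value, and attributed this to coupling in the forward drift. Their 2025 paper reports decoupled failures as well. It proposes training with several drifts and leaves the theory open. Our counterexample has no coupling and no optimization error.

**Non-uniqueness.** Quadratic BSDEs can have many square-integrable solutions (Frei, Mocha and Westray 2012). The Cole–Hopf transform of a singular heat potential is a known source of non-uniqueness for the corresponding PDE (Abdellaoui, Dall'Aglio and Peral 2008), and we use this construction. Non-uniqueness does not decide what the discrete loss selects: it occurs in every dimension, including those in which we prove convergence.

**Compactness and discretization.** Mukherjee et al. (2026) show that a vanishing residual, a unique solution and a precompact sequence of approximations together give convergence of a neural solver. They obtain precompactness by adding a *compactness term* to the loss. Our positive result uses this principle, with a term that the loss already contains. Squared Hessians are familiar from discrete hedging errors (Gobet and Temam 2001), and Park and Tu (2025) identified one as a bias in one-step BSDE losses for a fixed smooth model. We need a non-asymptotic inequality for the terminal loss that holds for all networks.

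## 3 Problem Formulation

Let $W$ be a standard Brownian motion in $\mathbb R^d$. We write $\gamma_t$ for the law of $W_t$, $P_t$ for the heat semigroup, and $\mathbb E_t$ for expectation given the path up to time $t$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the $L^2$ norm of a random variable.

### 3.1 The Equation

We consider
$$\partial_tv+\tfrac12\Delta v+\tfrac12|\nabla v|^2=0\quad\text{on }[0,1)\times\mathbb R^d, \tag{1}$$
with $v(1,\cdot)=g$. The benchmark $\partial_tu+\Delta u-\lambda|\nabla u|^2=0$ on $[0,T]$ takes this form under $v(t,x)=-\lambda u(Tt,x_0+\sqrt{2T}x)$. This change of variables multiplies the training loss by $\lambda^2$.

We call $g$ *admissible* if it is $C^2$ with bounded first and second derivatives, and we put $K=\sup|\nabla g|$. The solution and the value to be computed are
$$v(t,\cdot)=\log P_{1-t}e^g,\qquad V=v(0,0).$$
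Differentiation under the integral shows that $|\nabla v|\le K$ and that $\nabla^2v$ is bounded. Along $W$, Itô's formula gives
$$dv=-\tfrac12|\nabla v|^2dt+\nabla v\cdot dW. \tag{2}$$

### 3.2 Training Error

Let $h=1/N$, $t_n=nh$, $X_n=W_{t_n}$ and $\xi_n=W_{t_{n+1}}-W_{t_n}$. The hypothesis class $\mathcal F$ is a set of Borel maps $\mathbb R^d\to\mathbb R^d$ of polynomial growth that is dense in $L^4(\gamma_t;\mathbb R^d)$ for each $t\in[0,1]$. ReLU or tanh networks of unrestricted width qualify (Hornik 1991).

Given $y\in\mathbb R$ and $\phi=(\phi_0,\dots,\phi_{N-1})\in\mathcal F^N$, the method computes
$$Y_0=y,\qquad Z_n=\phi_n(X_n),\qquad Y_{n+1}=Y_n-\tfrac h2|Z_n|^2+Z_n\cdot\xi_n. \tag{3}$$
We write $\bar Z_t=Z_n$ for $t\in[t_n,t_{n+1})$. The loss and its infima are
$$L_h(y,\phi)=\|Y_N-g(X_N)\|^2,\qquad \ell_h(y)=\inf_\phi L_h(y,\phi),\qquad \ell_h^*=\inf_y\ell_h(y).$$
Discretizing the true solution gives $\ell_h^*\le\ell_h(V)=O(h)$; see Appendix C.

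**Definition 1.** A sequence $(y_h,\phi^h)$ is *nearly optimal* if $L_h(y_h,\phi^h)\le\ell_h^*+o(h)$. The method is *consistent for $g$* if $y_h\to V$ for every nearly optimal sequence.

Exact minimizers, when they exist, are nearly optimal. Consistency does not follow merely from the loss tending to zero.

**Example 1 (Vanishing loss at a wrong value).** Take any $d$, any admissible $g$ and any $y>V$. With $c=e^y-e^V$, the function
$$w(t,x)=\log\big(e^{v(t,x)}+c\,e^{\beta x_1-\beta^2t/2}\big)$$
solves (1) and has $w(0,0)=y$. For large $\beta$, the added term dies out along most Brownian paths. Taking $\beta^2=32\log(1/h)$ gives $\ell_h(y)=O(h\log(1/h))$, as shown in Appendix C.

The example raises three questions:

- **Selection.** Does a loss of order $h$ single out the true solution?
- **Optimality.** If it does not, is the true solution still the cheapest one?
- **Certification.** Which computable loss bounds the error from both sides?

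## 4 Convergence via Hidden Compactness

Given the networks $\phi$, define functions backward in time by
$$J_N=g,\qquad w_n=P_hJ_{n+1},\qquad J_n=w_n+\tfrac h2|\phi_n|^2.$$
Each $w_n$ is smooth, and its derivatives have polynomial growth. The algorithm never computes these functions, but its loss controls their Hessians. All proofs are in the appendices.

**Proposition 1 (Hidden compactness term).** *The process $A_n=J_n(X_n)-Y_n$ is a martingale with $\|A_n\|^2\le L_h(y,\phi)$, and*
$$h\sum_{n<N}\|Z_n-\nabla w_n(X_n)\|^2+\frac{h^2}2\sum_{n<N}\|\nabla^2w_n(X_n)\|^2\le L_h(y,\phi). \tag{4}$$

A loss of order $h$ therefore keeps the networks close to the gradients of a family that is locally bounded in $L^2_tH^2_x$. This gives compactness in every dimension. In dimensions one and two, we also prove that the terminal value problem has only one solution with this regularity.

**Theorem 1 (Convergence for $d\le2$).** *Let $d\le2$ and let $g$ be admissible. Suppose that $L_h(y_h,\phi^h)\le\Lambda h$ along a sequence $h\to0$, for some constant $\Lambda$. Then*
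$$y_h\to V,\qquad \mathbb E\int_0^1|\bar Z_t-\nabla v(t,W_t)|^2dt\to0,\qquad \mathbb E\max_n|Y_n-v(t_n,X_n)|\to0.$$
*In particular, the method is consistent for $g$.*

## 5 Non-Convergence in Three or More Dimensions

Inequality (4) suggests comparing solutions of (1) by their *Hessian energy*
$$\mathcal H(w)=\mathbb E\int_0^1|\nabla^2w(t,W_t)|^2dt.$$
For $d\ge3$ and $c>0$, put $\tau=1-t$, $x'=(x_1,x_2,x_3)$ and
$$q(t,x)=\tau^{-3/2}e^{-|x'|^2/(2\tau)},\qquad w^c=\log(e^v+cq). \tag{5}$$
The function $w^c$ solves (1). It attains the terminal data off the null set $\{x'=0\}$, yet $w^c(0,0)=\log(e^V+c)>V$.

**Theorem 2 (Wrong values with loss of order $h$).** *Let $d\ge3$, let $g$ be admissible, and let $y>V$. With $c=e^y-e^V$,*
$$\limsup_{h\to0}\ell_h(y)/h\le\mathcal H(w^c)<\infty.$$

The role of the dimension can be seen by scaling. Up to logarithms, an $m$-dimensional heat kernel creates a Hessian of size $1/\tau$ on a set of probability $\tau^{m/2}$. The integral $\int_0^1\tau^{m/2-2}d\tau$ is finite exactly when $m\ge3$.

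The table collects our bounds on the loss landscape. The entries for $y<V$ follow from Theorem 4 below.

| | $y<V$ | $y=V$ | $y>V$ |
|---|---|---|---|
| $d\le2$ | $\ell_h(y)\ge e^{-K^2}(V-y)^2$ | $\ell_h(y)=O(h)$ | $\ell_h(y)/h\to\infty$ and $\ell_h(y)=O(h\log(1/h))$ |
| $d\ge3$ | $\ell_h(y)\ge e^{-K^2}(V-y)^2$ | $\ell_h(y)=O(h)$ | $\ell_h(y)=O(h)$ |

For $d\ge3$, the minimizer is thus decided by the constant in front of $h$. The true solution can lose this comparison.

**Theorem 3 (Global minimizers are wrong).** *Let $d\ge3$, $D>0$ and $\kappa\ge1$. For all sufficiently large $\alpha$, the admissible terminal condition*
$$g(x)=\log\big(1+e^{\alpha x_1-\alpha^2/2}\big)$$
*has the following property. Every sequence with $L_h(y_h,\phi^h)\le\kappa(\ell_h^*+h)$ for small $h$ satisfies*
$$y_h>V+D\quad\text{for all small }h.$$
*There is also a $g\in C_c^\infty(\mathbb R^d)$ with this property.*

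The terminal condition is fixed before $h\to0$. Since the theorem covers every sequence within a constant factor of optimality, more accurate training cannot remove the error. Theorems 1 and 3 answer the question of Section 1.

**Corollary 1.** *The deep BSDE method for (1) is consistent for every admissible $g$ if and only if $d\le2$.*

## 6 Error Estimates and Certified Bounds

One remedy is to clip the networks at a level of at least $K$, which returns the problem to the Lipschitz theory. Another leaves the networks unconstrained and changes the sampling. For $\theta\in[0,1]$, start from $X_0=0$ and $Y_0=y$, put $Z_n=\phi_n(X_n)$, and set
$$X_{n+1}=X_n+\theta hZ_n+\xi_n,\qquad Y_{n+1}=Y_n+(\theta-\tfrac12)h|Z_n|^2+Z_n\cdot\xi_n. \tag{6}$$
Let $L_h^\theta=\|Y_N-g(X_N)\|^2$. The choice $\theta=0$ gives (3), while $\theta=1$ follows the learned control.

**Theorem 4 (Two-sided certificate).** *Let $g$ be admissible and $0\le\theta_-\le\frac12\le\theta_+\le1$. For all $d$, $h$, $y$ and $\phi$,*
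$$-e^{K^2/2}\sqrt{L_h^{\theta_-}(y,\phi)}\ \le\ y-V\ \le\ e^{K^2/2}\sqrt{L_h^{\theta_+}(y,\phi)}.$$
*For $y=V$ and $\phi_n=\nabla v(t_n,\cdot)$, both losses are $O(h)$.*

In particular, the single loss $L_h^{1/2}$ bounds $|y-V|$. The pair $\theta\in\{0,1\}$ is the one that Andersson, Andersson and Oosterlee (2025) use for controlled Brownian motion, so the theorem justifies that choice. The proof is a comparison argument in the spirit of primal–dual bounds for BSDEs (Bender, Schweizer and Zhuo 2017).

## 7 Conclusions

For the quadratic HJB equation, the deep BSDE loss tends to zero at a whole half-line of initial values, and discretization error decides among them. It selects the true value in dimensions one and two. From dimension three on, it can select an arbitrarily wrong one.

Our results concern the population loss, unrestricted width, and networks that take the state as input, as in the original method. They do not describe which solution stochastic gradient descent finds. Nor do they assert failure for the particular terminal condition in the original experiments. Natural next steps are a rate in Theorem 1 and a description of the terminal conditions for which the method is consistent when $d\ge3$.

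## Appendix A. Structure of the Loss

We use the following standard facts. Here $B$ denotes a ball.

**(F1)** If $f$ is smooth with derivatives of polynomial growth, its Hermite expansion gives
$$\operatorname{Var}f(W_t)\le t\|\nabla f(W_t)\|^2,\qquad \inf_{l\text{ affine}}\|(f-l)(W_t)\|^2\le\tfrac{t^2}2\|\nabla^2f(W_t)\|^2.$$

**(F2)** If $d\le2$, Ladyzhenskaya's inequality $\|f\|_{L^4(B)}^2\le C\|f\|_{L^2(B)}\|f\|_{H^1(B)}$ holds. Moreover, $\int_Be^{2|f|}$ is bounded on bounded subsets of $H^1(B)$ (Trudinger 1967).

**(F3)** A nonnegative classical solution of the heat equation on a strip $(0,T)\times\mathbb R^d$ that is continuous up to time $0$ is determined by its initial values (Widder 1944; Aronson 1968 for general $d$).

**Proof of Proposition 1.** The definitions give
$$A_{n+1}-A_n=J_{n+1}(X_n+\xi_n)-w_n(X_n)-Z_n\cdot\xi_n,$$
which has conditional mean zero. Since $A_N=g(X_N)-Y_N$, both $\|A_n\|^2$ and $\sum_n\|A_{n+1}-A_n\|^2$ are at most $L_h$.

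By Gaussian integration by parts, the projection of $\xi\mapsto J_{n+1}(x+\xi)$ onto polynomials of degree at most two in $L^2(\gamma_h)$ is
$$w_n(x)+\nabla w_n(x)\cdot\xi+\tfrac12\nabla^2w_n(x):(\xi\xi^\top-hI).$$
Bessel's inequality now yields
$$\mathbb E_{t_n}|A_{n+1}-A_n|^2\ge h|\nabla w_n(X_n)-Z_n|^2+\tfrac{h^2}2|\nabla^2w_n(X_n)|^2.$$
Take expectations and sum over $n$. ∎

**Lemma 1 (One-sided errors).** *In scheme (6), let $\varepsilon_n=Y_n-v(t_n,X_n)$. If $\theta\le\frac12$, the negative part satisfies $\|(\varepsilon_n)_-\|\le e^{K^2/2}\sqrt{L_h^\theta}$. If $\theta\ge\frac12$, the same bound holds for $\|(\varepsilon_n)_+\|$.*

*Proof.* Interpolate (6) by $d\bar X=\theta\bar Z\,dt+dW$ and $d\bar Y=(\theta-\frac12)|\bar Z|^2dt+\bar Z\cdot dW$. All moments are finite, because the networks have polynomial growth. Put $\bar\varepsilon_t=\bar Y_t-v(t,\bar X_t)$ and $\zeta_t=\bar Z_t-\nabla v(t,\bar X_t)$. By (1) and Itô's formula,
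$$d\bar\varepsilon=(\theta-\tfrac12)|\zeta|^2dt+\zeta\cdot\big(dW-(1-\theta)\nabla v\,dt\big). \tag{7}$$
Let $\mathcal E$ be the stochastic exponential of $(1-\theta)\int\nabla v\cdot dW$ over $[t_n,1]$. Then $\mathbb E_{t_n}\mathcal E^2\le e^{K^2}$, and Girsanov's theorem gives
$$\varepsilon_n=\mathbb E_{t_n}[\mathcal E\varepsilon_N]+(\tfrac12-\theta)\,\mathbb E_{t_n}\Big[\mathcal E\int_{t_n}^1|\zeta|^2dt\Big].$$
The last term has the sign of $\frac12-\theta$. The first has norm at most $e^{K^2/2}\|\varepsilon_N\|$, by the conditional Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.** The bounds are Lemma 1 with $n=0$. Along $\bar X$ we have $d\nabla v=\nabla^2v\,((\theta\bar Z-\nabla v)dt+dW)$. If $\phi_n=\nabla v(t_n,\cdot)$, it follows that $\|\zeta_t\|\le C\sqrt h$, and also $|\zeta|\le2K$. For $y=V$, equation (7) then gives $\|\varepsilon_N\|\le C\sqrt h$. ∎

## Appendix B. Proof of Convergence in Dimensions One and Two

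Throughout this appendix $L_h(y_h,\phi^h)\le\Lambda h$, and constants do not depend on $h$. Lemmas 2–4 hold in every dimension.

### B.1 An energy bound

Write $Z_n=m_n+r_n$ with $m_n=\mathbb EZ_n$. For $i\le j$, set
$$M_{i,j}^2=h\sum_{i\le n<j}|m_n|^2,\qquad R_{i,j}^2=h\sum_{i\le n<j}\|r_n\|^2.$$
By (F1), $\|r_n\|\le\|Z_n-\nabla w_n(X_n)\|+\sqrt{t_n}\,\|\nabla^2w_n(X_n)\|$. Hence (4) gives
$$R_{0,j}^2\le2\Lambda h+4\Lambda t_j\le6\Lambda t_j\qquad(j\ge1). \tag{8}$$
The next lemma controls the means $m_n$.

**Lemma 2 (Block estimate).** *Let $i<j$ with $R_{i+1,j}\le\frac14$, and write $M=M_{i,j}$ and $R=R_{i,j}$. Then*
$$M\le2\,\mathbb E|Y_j-V|+2R+R^2,\qquad \mathbb E|Y_j-Y_i|\le\tfrac12(M^2+R^2)+\sqrt{M^2+R^2}.$$

*Proof.* All sums run over $i\le n<j$. The second bound follows from (3), since $h\sum\|Z_n\|^2=M^2+R^2$. For the first, assume $M>0$ and expand
$$Y_j=Y_i-\tfrac12M^2+\sum m_n\cdot\xi_n-h\sum m_n\cdot r_n-\tfrac h2\sum|r_n|^2+\sum r_n\cdot\xi_n.$$
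Let $\sigma$ be the sign of the Gaussian variable $\sum m_n\cdot\xi_n$. It is centered and independent of the path up to $t_i$. It is therefore uncorrelated with $Y_i$ and with $r_i$, so
$$\mathbb E[\sigma(Y_j-V)]\ge\sqrt{2/\pi}\,M-MR_{i+1,j}-\tfrac12R^2-R.$$
The claim follows from $\sqrt{2/\pi}-\frac14>\frac12$. ∎

**Lemma 3 (Energy bound).** *The quantities*
$$h\sum_n\|Z_n\|^2,\qquad \max_n\mathbb E|J_n(X_n)|,\qquad \max_n\mathbb E|w_n(X_n)|,\qquad h\sum_n\|w_n(X_n)\|^2$$
*are bounded uniformly in $h$.*

*Proof.* Start at $j=N$, choose the smallest $i\ge0$ with $R_{i+1,j}\le\frac14$, and repeat from $j=i$ until $0$ is reached. Each step has $i<j$, and $R_{i,j}>\frac14$ unless $i=0$. By (8), there are at most $96\Lambda+1$ blocks.

We have $\mathbb E|Y_N-V|\le\sqrt\Lambda+\mathbb E|g(W_1)-V|$. Applying Lemma 2 to the blocks in turn bounds $M_{i,j}$ and $\mathbb E|Y_i-V|$ on each of them. This bounds the first quantity.

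The next two bounds follow from
$$J_n(X_n)=\mathbb E_{t_n}\Big[g(X_N)+\tfrac h2\sum_{k\ge n}|Z_k|^2\Big],\qquad w_n(X_n)=\mathbb E_{t_n}J_{n+1}(X_{n+1}).$$
Finally, (F1) gives $\|w_n(X_n)\|\le C+\|\nabla w_n(X_n)\|$. The last bound then follows from the first and (4). ∎

### B.2 Passing to the limit

For $t\in[t_n,t_{n+1})$, put $w^h(t)=w_n$ and $\phi^h(t)=\phi_n$. Call $w$ an *$H^2$ solution* if $w\in L^2(\delta,1;H^2(B))$ for every $\delta\in(0,1)$ and every ball $B$, and if, for almost every $t$,
$$w(t)=g+\tfrac12\int_t^1\big(\Delta w+|\nabla w|^2\big)\,ds\quad\text{in }L^1_{\rm loc}(\mathbb R^d). \tag{9}$$

**Lemma 4 (Compactness).** *Every subsequence has a further subsequence and an $H^2$ solution $w$ such that, for all $\delta$ and $B$, $w^h\to w$ in $L^2(\delta,1;H^1(B))$ and $\phi^h\to\nabla w$ in $L^2((\delta,1)\times B)$.*

*Proof.* Fix $\delta$ and $B$, and let $h\le\delta/8$. For $t\in[\delta/2,1]$, the density of $\gamma_t$ is at least $(2\pi)^{-d/2}e^{-|x|^2/\delta}$. Recall also that $\|f\|_{H^2(B)}\le C(\|\nabla^2f\|_{L^2(B)}+\|f\|_{L^1(B)})$. Lemma 3 and (4) therefore show that:

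- $w^h$ is bounded in $L^2(\delta,1;H^2(B))$;
- $\phi^h$ is bounded in $L^2((\delta,1)\times B)$, and $\phi^h-\nabla w^h\to0$ in that space.

Let $\psi\in C_c^\infty(B)$. Taylor's formula and the Gaussian tail bound give
$$|P_h\psi-\psi-\tfrac h2\Delta\psi|(x)\le h^2\sup_{s\le h}|P_s\Delta^2\psi(x)|\le Ch^2e^{-|x|^2/\delta}.$$
Write $\langle\cdot,\cdot\rangle$ for the Lebesgue pairing. For $t_k\ge\delta/2$, the bound on $\mathbb E|J_k(X_k)|$ yields
$$\langle w_{k-1},\psi\rangle=\langle J_k,P_h\psi\rangle=\langle J_k,\psi+\tfrac h2\Delta\psi\rangle+O(h^2).$$
Substitute $J_k=w_k+\frac h2|\phi_k|^2$ for $k<N$ and $J_N=g$, and sum over $k>n$. The terms $\frac{h^2}4\langle|\phi_k|^2,\Delta\psi\rangle$ add up to $O(h)$. Uniformly in $n$ with $t_n\ge\delta/2$, we obtain
$$\langle w_n,\psi\rangle=\langle g,\psi\rangle+\tfrac12\int_{t_{n+1}}^1\big(\langle w^h,\Delta\psi\rangle+\langle|\phi^h|^2,\psi\rangle\big)ds+O(h). \tag{10}$$
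The integrand is bounded in $L^1(\delta,1)$. By Helly's theorem, the functions $t\mapsto\langle w^h(t),\psi\rangle$ are precompact in $L^2(\delta,1)$.

Choose $\psi_1,\psi_2,\ldots\in C_c^\infty(B)$ dense in $L^2(B)$. The embedding $H^2(B)\subset H^1(B)$ is compact. Hence, for each $\epsilon>0$, there are $m$ and $C$ such that
$$\|f\|_{H^1(B)}\le\epsilon\|f\|_{H^2(B)}+C\sum_{k\le m}|\langle f,\psi_k\rangle|.$$
A subsequence along which every $\langle w^h,\psi_k\rangle$ converges in $L^2(\delta,1)$ is therefore Cauchy in $L^2(\delta,1;H^1(B))$.

Diagonalize over $\delta$ and $B$. The limit $w$ inherits the $H^2$ bounds, and $|\phi^h|^2\to|\nabla w|^2$ in $L^1((\delta,1)\times B)$. Passing to the limit in (10) gives (9). ∎

### B.3 Uniqueness of the limit

**Lemma 5 (Uniqueness).** *If $d\le2$, every $H^2$ solution equals $v$ almost everywhere.*

*Proof. Step 1: the gradient is locally bounded in $L^\infty_tL^2_x$.* We renormalize the gradient in the manner of DiPerna and Lions (1989). The field $z=\nabla w$ satisfies
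$$\partial_tz+\tfrac12\Delta z+(z\cdot\nabla)z=0$$
in distributions. Locally, $z\in L^2_tH^1_x$ and $(z\cdot\nabla)z\in L^1$.

For $k\ge1$, put
$$\rho(z)=\frac{|z|}{\sqrt{1+|z|^2/k^2}},\qquad \Phi=\rho^2.$$
Then $\rho$ is 1-Lipschitz and $\rho(z)\le|z|$. The function $\Phi$ is smooth, has bounded gradient, and satisfies $|\nabla^2\Phi|\le C$ uniformly in $k$. Mollify the equation, apply the chain rule, and remove the mollification. Since the first two derivatives of $\Phi$ are bounded, all terms converge, and
$$\partial_t\Phi(z)+\tfrac12\Delta[\Phi(z)]+z\cdot\nabla[\Phi(z)]=\tfrac12\sum_i\partial_iz\cdot(\nabla^2\Phi)(z)\,\partial_iz.$$

Fix a nonnegative $\eta\in C_c^\infty(B)$. Put $a(t)=\int\eta^2\Phi(z)\,dx$ and $S(t)=\|z(t)\|_{H^1(B)}$, so that $S\in L^2(\delta,1)$. Testing against $\eta^2$ and integrating by parts gives
$$|a'|\le CS^2+\int\eta^2\rho^2|\operatorname{div}z|+C\int\eta\rho|z|^2.$$
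We have $\|\eta\rho\|_{L^2}=\sqrt a$ and $\|\eta\rho\|_{H^1}\le CS$. By (F2), the two integrals are bounded by
$$C\|\eta\rho\|_{L^4}^2S\le C\sqrt a\,S^2\qquad\text{and}\qquad \sqrt a\,\|z\|_{L^4(B)}^2\le C\sqrt a\,S^2.$$
Thus $a$ has an absolutely continuous version, and $|(\sqrt{1+a})'|\le CS^2$. Also $\sqrt a\le CS$. Both the oscillation and the mean of $\sqrt{1+a}$ on $(\delta,1)$ are therefore bounded independently of $k$.

Letting $k\to\infty$ gives $\eta z\in L^\infty(\delta,1;L^2)$. By (9), $w\in L^\infty(\delta,1;L^1(B))$. Hence $w\in L^\infty(\delta,1;H^1(B))$ for every $B$.

*Step 2: the Cole–Hopf transform is valid.* By (F2), $u=e^w$ lies in $L^\infty(\delta,1;L^2(B))$. Put $F=u(\Delta w+|\nabla w|^2)$. Then $\|F(t)\|_{L^1(B)}\le C(S+S^2)$, so $F\in L^1((\delta,1)\times B)$.

For almost every $t$, the function $w(t)\in H^2_{\rm loc}$ is locally bounded, and so $\Delta u(t)=F(t)$. For almost every $x$, the right side of (9) is absolutely continuous in $t$. The chain rule in $t$ gives
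$$u(t)=e^g+\tfrac12\int_t^1\Delta u\,ds\quad\text{in }L^1_{\rm loc}.$$
The function $e^v$ satisfies the same identity. Thus $u-e^v$, extended by zero to $t>1$, solves the backward heat equation in distributions, and is therefore smooth. It follows that $u$ is a nonnegative classical solution, continuous up to $t=1$, with $u(1)=e^g$. By (F3), $u=e^v$. ∎

### B.4 Proof of Theorem 1

By Lemmas 4 and 5, the convergence in Lemma 4 holds along the whole sequence, with $w=v$. We must still exclude an error concentrated near $t=0$.

Fix $\delta<\frac12$ with $12\Lambda\delta\le\frac1{16}$. We claim that
$$h\sum_{\delta\le t_n\le2\delta}\mathbb E|Y_n-v(t_n,X_n)|\to0. \tag{11}$$
By Proposition 1, $\mathbb E|Y_n-w_n(X_n)|\le\sqrt{\Lambda h}+\frac h2\|Z_n\|^2$. Lemma 3 thus lets us replace $Y_n$ by $w_n(X_n)$ in (11).

Let $B$ be a ball centered at the origin. The contribution of $\{X_n\in B\}$ tends to zero, because $w^h\to v$ locally and the densities are bounded for $t_n\ge\delta$. The remaining contribution is at most $C\,\mathbb P(W_1\notin B)^{1/2}$, by the last bound in Lemma 3. Enlarging $B$ proves (11).

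We can therefore choose $j=j(h)$ with $t_j\in[\delta,2\delta]$ and $\mathbb E|Y_j-v(t_j,X_j)|\to0$. By (2),
$$\mathbb E|Y_j-V|\le C\sqrt\delta+o(1),$$
where $C$ does not depend on $\delta$. By (8), $R_{0,j}\le\sqrt{12\Lambda\delta}\le\frac14$. Lemma 2 with $i=0$ now gives $M_{0,j}\le C\sqrt\delta+o(1)$, and then
$$|y_h-V|\le\mathbb E|Y_j-Y_0|+\mathbb E|Y_j-V|\le C\sqrt\delta+o(1).$$
Since $\delta$ can be taken arbitrarily small, $y_h\to V$.

Taking expectations in (3) and (2), we find
$$\tfrac12\mathbb E\int_0^1|\bar Z_t|^2dt=y_h-\mathbb EY_N\ \longrightarrow\ V-\mathbb Eg(W_1)=\tfrac12\mathbb E\int_0^1|\nabla v(t,W_t)|^2dt.$$
The local convergence $\phi^h\to\nabla v$ implies that $\bar Z_t\to\nabla v(t,W_t)$ in $dt\otimes d\mathbb P$-measure. Convergence in measure and convergence of norms together give convergence in $L^2$. The claim about $Y$ follows from (2), (3) and Doob's inequality. Finally, nearly optimal sequences have loss $O(h)$, since $\ell_h^*=O(h)$. ∎

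## Appendix C. The Loss of Spurious Solutions

**Lemma 6 (Discretizing a solution).** *Let $w$ be a smooth solution of (1), with no terminal condition imposed, and let $s=1-h$. Suppose that $|\nabla w(t,W_t)|\le\Sigma_t$ and $|\nabla^2w(t,W_t)|\le\Sigma_t^2$, where $\sup_{t\le s}\mathbb E\Sigma_t^8<\infty$. Then*
$$\sqrt{\ell_h(w(0,0))}\le\sqrt{h\mathcal H(w)}+2h\Big(\int_0^s\mathbb E\Sigma_t^6dt\Big)^{1/2}+2h\int_0^s(\mathbb E\Sigma_t^8)^{1/2}dt+\|(w-v)(s,W_s)\|+Ch,$$
*where $C$ depends only on $g$.*

*Proof.* For fixed $h$, the loss is continuous in $\phi_n\in L^4(\gamma_{t_n})$. By density, we may therefore use $\phi_n=\nabla w(t_n,\cdot)$ for $n<N-1$ and $\phi_{N-1}=\nabla v(s,\cdot)$.

Put $G_t=\nabla w(t,W_t)$ and $H_t=\nabla^2w(t,W_t)$. Itô's formula gives
$$dG=-HG\,dt+H\,dW,\qquad d|G|^2=(|H|^2-2G\cdot HG)\,dt+2HG\cdot dW,$$
and
$$w(s,W_s)-Y_{N-1}=\int_0^s(G-\bar Z)\cdot dW-\tfrac12\int_0^s(|G|^2-|\bar Z|^2)\,dt.$$
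By the equation for $G$, the first term has norm at most $\sqrt{h\mathcal H(w)}+h(\int_0^s\mathbb E\Sigma^6)^{1/2}$. The second term equals $-\frac12\sum_{n<N-1}\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\,d|G_t|^2$. Its norm is at most $\frac32h\int_0^s(\mathbb E\Sigma^8)^{1/2}+h(\int_0^s\mathbb E\Sigma^6)^{1/2}$.

Replacing $w(s,W_s)$ by $v(s,W_s)$ costs $\|(w-v)(s,W_s)\|$. On the last step, $\nabla v$ is bounded and $\|\nabla v(t,W_t)-\nabla v(s,W_s)\|\le C\sqrt h$. By (2), that step contributes at most $Ch$. ∎

Taking $w=v$ and $\Sigma$ constant shows that $\ell_h(V)=O(h)$.

We next record the derivatives of a logarithmic sum. Let $u=\sum_iu_i$ with $u_i>0$, and let $p_i=u_i/u$. Then $\nabla\log u=\sum_ip_i\nabla\log u_i$. The Hessian of $\log u$ is $\sum_ip_i\nabla^2\log u_i$ plus the covariance of the vectors $\nabla\log u_i$ under the weights $p_i$. The Frobenius norm of a covariance is at most its trace, so
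$$|\nabla^2\log u|\le\sum_ip_i\big(|\nabla^2\log u_i|+|\nabla\log u_i|^2\big). \tag{12}$$
Below, functions inside expectations are evaluated at $(t,W_t)$.

**Proof of the bound in Example 1.** Let $Q=c\,e^{\beta x_1-\beta^2t/2-v}$ and $\beta\ge1$. By (12), $|\nabla^2w|\le C+\beta^2\min(1,Q)$, and we may take $\Sigma=C\beta$. The Cauchy–Schwarz inequality gives $\mathbb EQ^{1/4}\le Ce^{-\beta^2t/16}$.

Both $\min(1,Q)^2$ and $(w-v)^2=\log^2(1+Q)$ are at most $CQ^{1/4}$. For $h\le\frac12$, it follows that
$$\mathcal H(w)\le C\beta^2,\qquad \|(w-v)(s,W_s)\|^2\le Ce^{-\beta^2/32}.$$
Lemma 6 gives $\ell_h(y)\le C(h\beta^2+h^2\beta^8+e^{-\beta^2/32})$. Now take $\beta^2=32\log(1/h)$. ∎

**Proof of Theorem 2.** With $q$ as in (5), put
$$Q=cqe^{-v},\qquad \omega=\tau^{-1/2}+|x'|/\tau,\qquad b=\min(1,Q)^{1/2}\,\omega.$$
We have $\nabla\log q=-(x',0)/\tau$ and $|\nabla^2\log q|=\sqrt3/\tau$. By (12),
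$$|\nabla w^c|\le K+b,\qquad |\nabla^2w^c|\le C+2b^2. \tag{13}$$
We claim that
$$\mathbb E[Q^{1/6}\omega^k]\le C\tau^{5/4-k/2}\qquad(0\le k\le8). \tag{14}$$
Note that $e^{-v/6}\le Ce^{K|x|}$. For $t\le\frac12$, the function $q^{1/6}\omega^k$ is bounded, and (14) follows. For $t\ge\frac12$, multiply the density of $\gamma_t$ by $e^{K|x|}$ and integrate out $x_4,\dots,x_d$. The result is bounded uniformly in $t$ and $x'$. The expectation is therefore at most
$$C\tau^{-1/4}\int_{\mathbb R^3}e^{-|x'|^2/(12\tau)}\omega^k\,dx'=C'\tau^{5/4-k/2}.$$
This proves (14). If $g\ge0$, then $Q\le cq$, and the constant in (14) depends only on $c$.

For $k\ge1$ we have $b^k\le Q^{1/6}\omega^k$. Hence $\mathbb Eb^4\le C\tau^{-3/4}$, and $\mathcal H(w^c)<\infty$.

Apply Lemma 6 with $\Sigma=C(1+b)$. Its second and third terms are at most
$$Ch\Big(\int_h^1\tau^{-7/4}d\tau\Big)^{1/2}+Ch\int_h^1\tau^{-11/8}d\tau=O(h^{5/8}).$$
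Since $(w^c-v)^2\le CQ^{1/6}$, the case $k=0$ of (14) bounds the fourth term by $O(h^{5/8})$ as well. Therefore
$$\sqrt{\ell_h(y)}\le\sqrt{h\mathcal H(w^c)}+O(h^{5/8}),$$
which proves the theorem. ∎

## Appendix D. Proof of Non-Convergence

We first bound the loss from below for all networks with a bounded initial value. Up to a small error, $w_n$ lies above $v$ and has mean at most $y$. If $v$ is large in the tails, these two facts force $w_n$ to be curved.

For $r>0$ and $\bar y\in\mathbb R$, let $W^1$ be the first coordinate of $W$ and define
$$p_r=\mathbb P(|W_1^1|>r),\qquad \mu(t)=\mathbb E\big[v(t,W_t)\,\big|\,|W_t^1|>r\sqrt t\,\big],\qquad I=p_r\int_0^1\frac{(\mu(t)-\bar y)_+^2}{t^2}\,dt.$$

**Lemma 7 (Cost of a bounded initial value).** *Let $g$ be admissible. If $y_h\le\bar y$ along a sequence $h\to0$, then $\liminf L_h(y_h,\phi^h)/h\ge I$ along that sequence, for any networks $\phi^h$.*

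*Proof.* Passing to a subsequence, we may assume that $L_h=O(h)$. We have $w_n(X_n)=\mathbb E_{t_n}[Y_{n+1}+A_{n+1}]$. Since $\mathbb EY_{n+1}\le y_h$, Proposition 1 gives
$$\mathbb Ew_n(X_n)\le\bar y+\sqrt{L_h}.$$
By (2), $\mathbb E_{t_n}v(t_{n+1},X_{n+1})\ge v(t_n,X_n)-K^2h/2$. Lemma 1 with $\theta=0$ and Proposition 1 then give
$$\|(v(t_n,X_n)-w_n(X_n))_+\|\le C\sqrt h.$$

For $1\le n<N$, put
$$T_n=p_r^{-1}\mathbf 1\{|X_n^1|>r\sqrt{t_n}\}-1.$$
This variable is centered and even in $X_n$, so it is orthogonal to every affine function of $X_n$. Also $\|T_n\|^2\le1/p_r$. The two bounds above show that, uniformly in $n$,
$$\mathbb E[T_nw_n(X_n)]\ge\mu(t_n)-\bar y-C\sqrt h.$$
By the Cauchy–Schwarz inequality and (F1),
$$\tfrac12\|\nabla^2w_n(X_n)\|^2\ge p_r\,t_n^{-2}\big(\mu(t_n)-\bar y-C\sqrt h\big)_+^2.$$
Insert this in (4). Since $\mu$ is continuous on $(0,1]$, Fatou's lemma applied to the resulting Riemann sums gives the claim. ∎

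**Proof of Theorem 3.** Let $U=e^{\alpha x_1-\alpha^2t/2}$ with $\alpha\ge2$. Then $v=\log(1+U)$ and $V=\log2$. Put $\bar y=D+\log2$ and $r=2\bar y+3$. These numbers do not depend on $\alpha$.

*Step 1: values below $\bar y$ are expensive.* Let $\alpha^{-2}\le t\le2\alpha^{-2}$. We have $v\ge0$ everywhere, and $v\ge\log U\ge r-1$ on $\{x_1>r\sqrt t\}$. Hence $\mu(t)\ge(r-1)/2=\bar y+1$, and
$$I\ge p_r\int_{\alpha^{-2}}^{2\alpha^{-2}}t^{-2}dt=\tfrac12p_r\alpha^2. \tag{15}$$

*Step 2: a singular solution is cheaper.* Here $w^c=\log(1+U+cq)$. Let $p=U/(1+U+cq)$. Applying (12) to the three summands gives
$$|\nabla^2w^c|\le\alpha^2p+2b^2,$$
with $b$ as in the proof of Theorem 2. Since $g\ge0$, (14) bounds $\int_0^1\mathbb Eb^4dt$ by a constant $C_c$ that does not depend on $\alpha$.

Next, $p^2\le p^{1/4}\le U^{1/4}(1+cq)^{-1/4}$ and $\mathbb EU^{1/2}=e^{-\alpha^2t/8}$. By the Cauchy–Schwarz inequality,
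$$\mathbb Ep^2\le e^{-\alpha^2t/16}f_c(t),\qquad f_c(t)=\big(\mathbb E(1+cq)^{-1/2}\big)^{1/2}.$$
The function $f_c$ does not depend on $\alpha$ and is at most 1. It tends to $(1+c)^{-1/4}$ as $t\to0$, because $q(0,0)=1$. Thus
$$\frac{\mathcal H(w^c)}{\alpha^2}\le2\int_0^{\alpha^2}e^{-s/16}f_c(s/\alpha^2)\,ds+\frac{8C_c}{\alpha^2}\ \longrightarrow\ 32(1+c)^{-1/4}\quad(\alpha\to\infty).$$
Choose $c$ so that $32\kappa(1+c)^{-1/4}<p_r/2$. By (15), all large $\alpha$ then satisfy
$$\kappa\big(\mathcal H(w^c)+1\big)<I. \tag{16}$$

*Step 3: comparison.* Fix such an $\alpha$, and suppose that $L_h(y_h,\phi^h)\le\kappa(\ell_h^*+h)$ for small $h$. Theorem 2 and (16) give
$$\limsup_{h\to0}L_h(y_h,\phi^h)/h<I.$$
By Lemma 7, no subsequence satisfies $y_h\le\bar y$. Hence $y_h>\bar y=V+D$ for all small $h$.

*Step 4: compact support.* Keep $\alpha$, $c$, $r$ and $\bar y$ fixed. Let $g_k(x)=\chi(x/k)g(x)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\chi=1$ near the origin. Then $0\le g_k\le g$. Since $g$ has linear growth, the first two derivatives of $g_k$ are bounded uniformly in $k$.

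By dominated convergence, the corresponding solutions $v_k$ and their first two spatial derivatives converge pointwise to those of $v$ for $t<1$. By (13), the Hessians of $w_k^c=\log(e^{v_k}+cq)$ are dominated by $C+2\min(1,cq)\omega^2$. This function is square integrable, by (14) with $v=0$. Hence $\mathcal H(w_k^c)\to\mathcal H(w^c)$.

The corresponding functions $\mu_k$ converge pointwise to $\mu$, so Fatou's lemma gives $\liminf_kI_k\ge I$. Thus (16) holds for $g_k$ when $k$ is large. Step 3 applies to $g_k$, and it gives $y_h>\bar y\ge v_k(0,0)+D$ for all small $h$. ∎
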